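\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MS}{\mathcal{S}}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\MO}{\mathcal{O}}
\newcommand{\MQ}{\mathcal{Q}}
\newcommand{\ME}{\mathcal{E}}
\newcommand{\BO}{\mathbb{O}}
\newcommand{\BT}{\mathbb{T}}
\newcommand{\Pz}{\mathbb{P}_0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\AMTS}{\mathsf{AMTISP}}
\newcommand{\pass}{\mathsf{pass}}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\qrej}{q_{\mathrm{rej}}}
\newcommand{\qhalt}{q_{\mathrm{halt}}}

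\title{Errors Are Harder Than Erasures:\\ The Complexity of Planning in Observable POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golowich, Moitra and Rohatgi showed that planning in an observable POMDP of size $n$ reduces to solving an MDP with $n^{O(\log n)}$ states, each of which is a short window of recent history. We ask whether these MDPs are any easier than general ones of the same size, and show that they are not. Planning in observable POMDPs is polynomial-time equivalent to planning in arbitrary succinctly described MDPs on $\log^2 n$ bits. Both problems are complete for public-coin interactive proofs with polynomial time and $O(\log^2 n)$ space.

Hardness holds for the sensor that reports the true state with probability $\gamma$ and a random state otherwise, for any fixed $\gamma<1$. As $\gamma$ decreases, the exact space bound for this sensor is $\gamma^{-1}\log^2 n$. We deduce that near-optimal policies need circuits of quasipolynomial size, unless quantified Boolean formulas have subexponential Merlin--Arthur proofs. With the horizon in binary, planning is $\mathsf{EXP}$-complete. In contrast, a sensor that flags its own failures admits optimal policies of polynomial size, and its two planning problems lie in $\mathsf{NP}$ and $\mathsf{PSPACE}$.
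\end{abstract}

\section{Introduction}

The complexity of finite-horizon planning depends on what the agent can see. Papadimitriou and Tsitsiklis \cite{PT87} proved that it is $\mathsf P$-complete for Markov decision processes (MDPs) and $\mathsf{PSPACE}$-complete for partially observable ones (POMDPs). Real sensors usually lie between these extremes: they are informative, but not reliable. Golowich, Moitra and Rohatgi \cite{GMR22} showed that this makes approximate planning much easier. Their algorithm takes time $n^{O(\log n)}$, which is optimal under the Exponential Time Hypothesis (ETH).

A running time does not tell us what kind of problem we are facing. It leaves open whether a good policy, once found, can be stored compactly and run quickly, and whether its existence has a short certificate. In this paper we answer these questions by identifying the complexity class for which the problem is complete.

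\paragraph{Observability and two sensors.}
Write $\BO_h(\cdot|x)$ for the distribution of the observation in state $x$ at step $h$.

\begin{definition}\label{def:obs}
A POMDP is \emph{$\gamma$-observable} \cite{EKM07,GMR22} if $\|\BO_h^\top b-\BO_h^\top b'\|_1\ge\gamma\|b-b'\|_1$ for all $h$ and all distributions $b,b'$ on states. It is \emph{$\rho$-decodable} \cite{DJS26} if for each $h$ there is a channel $D_h$ from observations to states with $\sum_o\BO_h(o|x)D_h(x|o)\ge\rho$ for every state $x$.
\end{definition}

There are two basic examples \cite[Example B.1]{GMR22}. Both report the true state with probability $\gamma$. Otherwise, the \emph{$\gamma$-erasure sensor} reports a null symbol, and the \emph{$\gamma$-noisy sensor} reports a uniformly random state. Both are $\gamma$-observable and $\gamma$-decodable, and the upper and lower bounds of \cite{GMR22} apply to them equally.

The upper bound rests on the fact that the belief state forgets all but the last $O(\log n)$ actions and observations. This turns the POMDP into an MDP whose state is a window of $O(\log^2 n)$ bits. That MDP looks very special: its state only ever shifts, and its transition probabilities come from a hidden chain with at most $n$ states. The known hard instances are more special still. They repeat a short puzzle many times independently, and their optimal policies have polynomial size. So we ask: \emph{How much computation can the window hold? And does the answer depend on which of the two sensors is used?}

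\paragraph{Main results.}
The window is as powerful as a general-purpose memory of the same size. Here \emph{planning} means comparing the optimal value with a threshold to within $1/n$, where $n$ is the input length. A \emph{succinct MDP of width $k$} is given by a circuit acting on $k$-bit states, actions and random seeds. The class $\AMTS(\poly,s)$ consists of the promise problems that have public-coin interactive proofs whose verifier uses polynomial time and $O(s)$ space. Section~\ref{sec:prelim} has the formal definitions.

\begin{theorem}\label{thm:main}
Fix a rational $\gamma\in(0,1)$. For each of the following families, planning is complete for $\AMTS(\poly,\log^2 n)$ under polynomial-time many-one reductions:
\begin{enumerate}
\item[(a)] time-homogeneous POMDPs with the $\gamma$-noisy sensor;
\item[(b)] $\gamma$-observable POMDPs;
\item[(c)] $\gamma$-decodable POMDPs;
\item[(d)] succinct MDPs of width at most $\log^2 n$.
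\end{enumerate}
\end{theorem}

Thus a tabular model whose sensor is wrong one percent of the time can encode an arbitrary succinct MDP with quasipolynomially many states. The hardness in (a) holds even for additive error $1$. In (b) it holds even for distinguishing success probability $0.99$ from $0.01$ (Proposition~\ref{prop:gap}). The characterization also remains exact when the sensor degrades with $n$.

\begin{theorem}\label{thm:scale}
Let $g$ be a non-decreasing integer function, computable from $1^n$ in logarithmic space, with $2\le g(n)\le n$ for $n\ge2$. Planning in $1/g(n)$-decodable POMDPs is complete for $\AMTS(\poly,\,g(n)\log^2 n)$. So is its restriction to noisy sensors with parameter at least $1/g(n)$.
\end{theorem}

\paragraph{Lower bounds.}
Appendix C of \cite{GMR22} gives evidence that general POMDPs lack the quasipolynomial-size policies that observable ones have. It does not address whether observable POMDPs have smaller policies still. We show that they do not, under the following analogue of ETH.

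\begin{hypothesis}\label{hyp}
For some $\alpha>0$, true quantified 3CNF formulas on $m$ variables have no Merlin--Arthur proof system with verification time $O(2^{\alpha m})$.
\end{hypothesis}

This follows from the corresponding hypothesis for unsatisfiable formulas. For comparison, there are protocols with time $2^{m/2}\poly(m)$ for unsatisfiability \cite{Wil16} and $2^{4m/5}\poly(m)$ for quantified formulas \cite{ACJRW22}. Let $K$ be the maximum of the horizon and the numbers of states, actions and observations.

\begin{theorem}\label{thm:policies}
Assume Hypothesis~\ref{hyp}. There is a constant $c>0$ such that for every rational $\gamma\in(0,1)$, there are POMDPs with the $\gamma$-noisy sensor and arbitrarily large $K$ in which every $1$-suboptimal policy needs Boolean circuits of size greater than
\[
K^{c(1-\gamma)\log(K)/\gamma}.
\]
Moreover, planning with the $\gamma$-noisy sensor is not in promise-$\mathsf{MA}$, and hence not in promise-$\mathsf{NP}$.
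\end{theorem}

For $\gamma\le1/2$, the exponent matches, up to a constant factor, that of the time in which the algorithm of \cite{DJS26} \emph{finds} a policy. So no amount of offline computation makes the policy much cheaper to run than it is to find. Our last result needs no hypothesis.

\begin{theorem}\label{thm:exp}
Fix a rational $\gamma\in(0,1)$. Planning in time-homogeneous POMDPs with the $\gamma$-noisy sensor and the horizon written in binary is $\mathsf{EXP}$-complete. In particular, it has no quasipolynomial-time algorithm.
\end{theorem}

The two sensors therefore behave very differently, although they differ only in whether failures are flagged:
\begin{center}
\begin{tabular}{l|l|l}
 & erasure sensor & noisy sensor\\\hline
unary horizon & in $\mathsf{NP}$ \cite{BPSTJ26} & $\AMTS(\poly,\log^2 n)$-complete\\
policy size & polynomial \cite{BPSTJ26} & $K^{\Theta(\log K)}$ under Hypothesis~\ref{hyp}\\
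binary horizon & in $\mathsf{PSPACE}$ (Proposition~\ref{prop:erasure}) & $\mathsf{EXP}$-complete
\end{tabular}
\end{center}

\paragraph{Discussion.}
Filter stability limits how long the hidden state can keep information from the agent. It does not limit how long the agent can be made to carry information in its own actions. Our reduction forces the agent to do so through a very small, permanent doubt about the true state. An erasure sensor dispels that doubt whenever it succeeds, and a noisy sensor never does. For general $\gamma$-observable POMDPs with $\gamma\to0$, our results place the space bound between $\gamma^{-1}\log^2 n$ and $\gamma^{-2}\log^2 n$; we do not determine it.

\subsection{Related work}

\paragraph{Planning with informative sensors.}
The closest works are \cite{GMR22} and the recent paper of Dobson, Jog and Shiu \cite{DJS26}. The latter gives a planner for $\rho$-decodable POMDPs with exponent $O(\log(H/\epsilon)/\rho)$, where $H$ is the horizon and $\epsilon$ the error. Our upper bounds use their representation of beliefs. The planning lower bound in both papers is the reduction from 3SAT in \cite[Theorem 6.4]{GMR22}. From it we borrow the packing of many bits into one action, and the trade of a factor $e^{O(\gamma\ell)}$ in the horizon for $\ell$ uninformative steps. That reduction also works for erasures, so it cannot give hardness beyond $\mathsf{NP}$. Learning under observability is studied in \cite{GMR22b}.

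\paragraph{Sensors that reveal the state.}
Chen and Liew \cite{CL23} study erasure sensors under the name intermittently observable MDPs. Bovy et al.\ \cite{BPSTJ26} prove that their exact value problem is $\mathsf{NP}$-complete, and that it is $\mathsf{PSPACE}$-hard for the larger class of revealing POMDPs. These reductions rely on the event that the state is never revealed, which has exponentially small probability. Asadi, Chatterjee and Lurie \cite{ACL26} prove that approximating the long-run average value of a revealing POMDP is $\mathsf{EXP}$-complete. The noisy sensor is not revealing, since no reading identifies the state with certainty.

\paragraph{Space-bounded interactive proofs.}
Public-coin verifiers with simultaneous time and space bounds have been studied by Condon \cite{Con91,Con93}, by Fortnow and Lund \cite{FL93}, who relate them to alternating machines, and by Goldwasser, Kalai and Rothblum \cite{GKR15}. It is a classical device to have a prover recite a computation while a small verifier checks it in secret \cite{Con91,DS92}. The new difficulty here is that the verifier's entire memory is shown to the prover with probability $\gamma$ at every step. We also use a simple scoring rule to elicit a truthful report, as is done in rational proofs \cite{AM12}.

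\subsection{Organization}
Section~\ref{sec:prelim} gives definitions and Section~\ref{sec:overview} explains the ideas. Section~\ref{sec:sim} contains the main reduction. Section~\ref{sec:complete} proves Theorems~\ref{thm:main} and~\ref{thm:scale}, and Section~\ref{sec:lb} proves Theorems~\ref{thm:policies} and~\ref{thm:exp}.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the base-two logarithm and $u_{i:j}$ for $(u_i,\dots,u_j)$.

\subsection{POMDPs and planning problems}
We use the model of \cite{GMR22}. A POMDP has horizon $H$ and sets $\MS,\MA,\MO$ of states, actions and observations, of sizes $S,A,O$. It starts in $x_1\sim b_1$, with no observation. At step $h<H$ the agent plays $a_h$, the state moves to $x_{h+1}\sim\BT_h(\cdot|x_h,a_h)$, and the agent sees $o_{h+1}\sim\BO_{h+1}(\cdot|x_{h+1})$ and earns $R_{h+1}(o_{h+1})\in[0,1]$. The POMDP is \emph{time-homogeneous} if $\BT,\BO,R$ do not depend on $h$. The $\gamma$-noisy sensor has $\MO=\MS$ and
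\[
\BO(o|x)=\gamma\,\mathbf 1[o=x]+(1-\gamma)/S .
\]
A policy $\pi$ maps histories to actions. Its expected total reward is $V^\pi$, and $V^*=\max_\pi V^\pi$. Randomization does not increase $V^*$. The policy is \emph{$\epsilon$-suboptimal} if $V^\pi\ge V^*-\epsilon$. Its \emph{circuit size} is that of the map from $h$ and the history, padded to a fixed length, to $a_h$.

A \emph{succinct MDP of width $k$} consists of a horizon and a Boolean circuit. The circuit maps a state, an action and a fresh uniform seed, each in $\{0,1\}^k$, to the next state and a reward in $\{0,1\}$. The state starts at $0^k$ and is fully observed.

An instance of \emph{planning} is a model of either kind together with a rational threshold $v$. POMDPs are given by tables of rationals. The horizon is in unary unless stated otherwise, and the input may be padded. If $n$ is the input length, the task is to distinguish $V^*\ge v+1/n$ from $V^*\le v-1/n$. Any assumption on the sensor is part of the promise.

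\begin{theorem}[\cite{DJS26}]\label{thm:djs}
There is a constant $c_0>0$ such that every $\gamma$-observable POMDP is $c_0\gamma^2$-decodable.
\end{theorem}

\subsection{Public-coin verifiers}
A \emph{verifier} is a Turing machine with a read-only input and one binary work tape. In each move a fair coin is tossed in public, a prover who sees everything chooses a bit, and the transition may depend on both bits. Anything the verifier wants to remember must be written on its work tape. Time and space bounds must hold for all choices of the bits. The verifier solves a promise problem if the best prover is accepted with probability at least $0.9$ on yes-instances and at most $0.1$ on no-instances. Sequential repetition reduces the error exponentially. We write $\AMTS(\poly,s)$ for the problems solved in polynomial time and space $O(s(n))$.

\begin{theorem}[\cite{FL93}]\label{thm:fl}
Every language in $\mathsf P$ has a verifier with polynomial time and $O(\log^2 n)$ space. Every language in $\mathsf{EXP}$ has a verifier with time $2^{\poly(n)}$ and polynomial space.
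\end{theorem}

It is convenient to build the input into the machine.

\begin{definition}
A \emph{tape game} $G$ has control states $\MQ\supseteq\{q_0,\qrej,\qhalt\}$, an alphabet $\Gamma$, a tape of $\ell\ge3$ cells and a time bound $\tau\ge1$. It starts in $q_0$ on a blank tape with its head on cell $2$. Each move uses a public fair coin $c$ and then a prover's bit $e$. A table maps the control state, the scanned symbol and $(c,e)$ to a new state, a new symbol and a head movement in $\{-1,0,1\}$. Whatever the bits are, the head avoids cells $1$ and $\ell$, the state $\qrej$ is followed by $\qhalt$, nothing changes in $\qhalt$, and $\qhalt$ is reached within $\tau$ moves. The value $\val(G)$ is the largest probability with which a prover can avoid $\qrej$.
\end{definition}

\section{Technical overview}\label{sec:overview}

\paragraph{Reciting a computation.}
Take $\gamma$ to be a constant. We ask the agent to recite the successive configurations of a tape game, one cell per action. A cell can hold $\log n$ bits, so $\log^2 n$ bits of memory take $\ell=O(\log n)$ steps to recite. Each cell is determined by three cells recited about $\ell$ steps earlier. A hidden state with $\poly(n)$ values can therefore \emph{audit} one position: it records three actions, waits, and compares.

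\paragraph{Why ordinary spot checks fail.}
The obvious plan is to audit a random cell of every configuration. With probability $1/\poly(n)$ the sensor gives nothing away during the audit. This suffices in the reduction of \cite{GMR22}, because there the agent must take a risk in every trial. Here it does not suffice. The agent needs to cheat only once, and it can choose when. It waits until it has seen which cell is under audit and then alters another one.

\paragraph{Rare audits.}
We make audits rare, and let each one end the interaction. Until an audit or another test begins, the hidden state is \emph{idle}: it is resampled at every step from a large set and remembers nothing. The readings of an idle state are close to uniform, so the noise alone can imitate them. Precisely, any $\ell+1$ readings are at least $e^{-O(\ell)}$ times as likely during an audit as they are when idle. Hence, if a policy misquotes position $j$ with probability $p$ while idle, an audit of $j$ catches it with probability at least $e^{-O(\ell)}p$. This holds however the policy chooses its moment.

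The agent will usually notice an audit that is really under way, but by then it has nothing to gain from cheating. We make the penalty for a rejecting computation smaller than the penalty for a misquotation, so that the agent prefers to recite correctly even when it is losing.

\paragraph{Coins from the sensor.}
The tape game also needs public coins. The hidden state cannot check that the agent copies a reading correctly, because it does not know what the sensor reported. Instead it occasionally offers the agent a bet on the current idle state. We choose the odds so that the best response is to report one particular bit of the reading, and that bit is exactly fair.

\paragraph{The upper bound.}
Conversely, a belief in a $\rho$-decodable POMDP can be approximately described by $O(\rho^{-1}\log^2 n)$ bits \cite{DJS26}. A verifier keeps this description and lets the prover choose the actions. It has too little space for the obvious computation of the Bayes update, so it delegates that computation to the prover using Theorem~\ref{thm:fl}.

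\section{Simulating a verifier with a noisy sensor}\label{sec:sim}

Throughout this section, $G$ is a tape game, $\gamma\in(0,1)$ is rational, and
\begin{equation}\label{eq:params}
T=(\tau+1)\ell,\qquad \lambda=\frac{1-\gamma}{1+\gamma},\qquad \delta=\frac1{6T},\qquad \eta=\frac{\gamma\lambda^{\ell+1}}4 .
\end{equation}

\begin{theorem}\label{thm:sim}
There are a time-homogeneous POMDP $M_G$ with the $\gamma$-noisy sensor and a threshold $v$ such that
\[
\val(G)\ge0.9\ \Longrightarrow\ V^*\ge v+4,\qquad\qquad \val(G)\le0.1\ \Longrightarrow\ V^*\le v-4 .
\]
The POMDP has $A=O(|\MQ||\Gamma|)$ actions, $S=O(A^2\ell)$ states and horizon $H=O(T^2\gamma^{-2}\lambda^{-\ell-1})$. With $H$ in binary, $(M_G,v)$ is computable in time polynomial in $|\MQ|,|\Gamma|,\ell,\log\tau$ and the length of $\gamma$.
\end{theorem}

\subsection{The construction}

\paragraph{Actions.}
Let $\Sigma=\Gamma\times(\MQ\cup\{-\})$. A symbol of $\Sigma$ describes a cell, including the control state if the head is on that cell. Let $\MA=\Sigma\times\{0,1\}^2$, and write $a_j=(\sigma_j,c_j,e_j)$. We call positions $r\ell+1,\dots,r\ell+\ell$ \emph{row $r$}, for $r\ge0$.

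Define $F:\MA^3\to\Sigma$ as follows. If exactly one of the three symbols carries a head, treat them as adjacent cells, make one move using the bits $(c,e)$ in the action that carries the head, and return the new middle cell. Otherwise return the middle symbol. The \emph{prescribed symbols} $\sigma^\circ_1,\dots,\sigma^\circ_{\ell+1}$ are the initial configuration followed by a blank cell with no head. After that,
\[
\sigma^\circ_j=F(a_{j-\ell-1},a_{j-\ell},a_{j-\ell+1})\qquad(j\ge\ell+2).
\]
Suppose that $\sigma_j=\sigma^\circ_j$ throughout rows $0,\dots,r$. By induction, row $r$ is then the configuration of $G$ after $r$ moves, where each move uses the bits at the head's position in the preceding row. Triples that straddle two rows cause no difficulty, because the head avoids cells $1$ and $\ell$.

\paragraph{States.}
The \emph{active} states are
\[
\MA\ \sqcup\ \MA^2\ \sqcup\ (\Sigma\times\{0,\dots,\ell\})\ \sqcup\ \{\pass,\fail\}.
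\]
Let $N$ be their number. The \emph{idle} states form two further sets $I_0$ and $I_1$, of sizes $N$ and $2N$. Thus $S=4N$. Let $\mu=\frac12\Unif(I_0)+\frac12\Unif(I_1)$.

The initial state is drawn from $\mu$ with probability $1/2$. Otherwise it is $(\sigma_j^\circ,j-1)$ for a uniformly random $j\in\{1,\dots,\ell+1\}$.

\paragraph{Transitions.}
From an idle state $x$, under action $a=(\sigma,c,e)$, one of four things happens.
\begin{enumerate}
\item \emph{Audit}, with probability $\delta$. Move to the active state $a$.
\item \emph{Bet}, with probability $\delta$. If $c=1$, move to $\fail$ if $x\in I_0$ and to $\pass$ if $x\in I_1$. If $c=0$, move to $\fail$ with probability $\frac12-\frac\gamma4$ and to $\pass$ otherwise.
\item \emph{Verdict}, with probability $\delta\eta$. Move to $\fail$ if $\sigma$ contains $\qrej$ and to $\pass$ otherwise.
\item With the remaining probability, draw a fresh idle state from $\mu$.
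\end{enumerate}
Active states move deterministically. Under action $a=(\sigma,c,e)$,
\[
a'\mapsto(a',a),\qquad (a'',a')\mapsto(F(a'',a',a),\,\ell-2),\qquad (\sigma',i)\mapsto(\sigma',i-1)\quad(i\ge1).
\]
The state $(\sigma',0)$ moves to $\pass$ if $\sigma=\sigma'$ and to $\fail$ otherwise. Both $\pass$ and $\fail$ are absorbing.

An audit launched at step $h$ has state $(\sigma^\circ_{h+\ell+1},\ell-2)$ at step $h+3$. It therefore fails exactly when $\sigma_j\ne\sigma^\circ_j$ for $j=h+\ell+1$, and we call it the audit \emph{of position $j$}. The active initial states are the audits of positions $1,\dots,\ell+1$.

\paragraph{Rewards.}
The sensor is the $\gamma$-noisy sensor, the reward is $R(o)=\mathbf 1[o\ne\fail]$, and the horizon is $H=1+\lceil80T/(\gamma\delta\eta)\rceil$.

\subsection{Analysis}

Let $\nu=\gamma\mu+(1-\gamma)\Unif(\MS)$ be the distribution of a reading of an idle state.

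\begin{lemma}\label{lem:idle}
The following hold.
\begin{enumerate}
\item $\BO(o|x)\ge\lambda\nu(o)$ for all $o,x\in\MS$.
\item $\nu(I_1)=1/2$.
\item Let $x\sim\mu$ and $o\sim\BO(\cdot|x)$. Then $\Pr[x\in I_0\mid o]$ equals $\frac12-\frac\gamma2$ if $o\in I_1$, and is at least $\frac12$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
The distribution $\mu$ has mass $2/S$ on each point of $I_0$ and $1/S$ on each point of $I_1$. So $\nu(o)\le(1+\gamma)/S$, whereas $\BO(o|x)\ge(1-\gamma)/S$. This gives (1). For $o\in I_1$ we have $\nu(o)=1/S$, which gives (2). For such $o$, the joint probability of $o$ and $x\in I_0$ is $(1-\gamma)/(2S)$. For $o\notin I_1$, the joint probability of $o$ and $x\in I_1$ is $(1-\gamma)/(2S)\le\nu(o)/2$. This gives (3).
\end{proof}

For now, let the process run forever under a deterministic policy $\pi$, and let $\Phi(\pi)$ be the probability of reaching $\fail$. Almost surely exactly one \emph{test} takes place: an audit, a bet or a verdict. The probabilities of the four branches depend neither on the idle state nor on the action. We may therefore draw the type and time of the test in advance.

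Let $\Pz$ be the law of the history when $\pi$ is fed independent observations $o_2,o_3,\ldots\sim\nu$. Put $\xi_1=0$ and $\xi_j=\mathbf 1[o_j\in I_1]$ for $j\ge2$. Under $\Pz$, the bits $\xi_2,\xi_3,\dots$ are independent and fair. Put $\kappa_1=\frac12-\frac\gamma4$ and $\kappa_j=\frac12-\frac{3\gamma}8$ for $j\ge2$. The key lemma compares every test with the single law $\Pz$.

\begin{lemma}\label{lem:tests}
For every policy and every $j\ge1$,
\begin{align}
\Pr[\fail\mid\text{audit of position }j]&\ge\lambda^{\ell+1}\,\Pz[\sigma_j\ne\sigma^\circ_j],\label{eq:audit}\\
\Pr[\fail\mid\text{bet at step }j]&\ge\kappa_j+\tfrac\gamma4\,\Pz[c_j\ne\xi_j],\label{eq:bet}\\
\Pr[\fail\mid\text{verdict at step }j]&=\Pz[\sigma_j\text{ contains }\qrej].\label{eq:verdict}
\end{align}
If the policy always plays $\sigma_j=\sigma_j^\circ$ and $c_j=\xi_j$, then the first two probabilities are $0$ and $\kappa_j$.
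\end{lemma}

\begin{proof}
Condition on the audit of position $j$. The observations up to step $j-\ell-1$ are independent with law $\nu$. There are at most $\ell+1$ further observations up to step $j$. By Lemma~\ref{lem:idle}(1), each of them takes any value $o$ with conditional probability at least $\lambda\nu(o)$, given the earlier ones. Hence every sequence $o_{2:j}$ has probability at least $\lambda^{\ell+1}\Pz[o_{2:j}]$. The audit fails exactly when $\sigma_j\ne\sigma^\circ_j$, and this event is determined by $o_{2:j}$. This proves \eqref{eq:audit}.

Now condition on a bet or a verdict at step $j$. The states $x_1,\dots,x_j$ are independent with law $\mu$, so the history up to $a_j$ has law $\Pz$. This proves \eqref{eq:verdict}. Moreover, the posterior of $x_j$ depends only on $o_j$, and equals $\mu$ if $j=1$. By Lemma~\ref{lem:idle}(3), the conditional probability of losing the bet is
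\[
\begin{array}{c|cc}
 & c_j=\xi_j & c_j\ne\xi_j\\\hline
\xi_j=1 & \frac12-\frac\gamma2 & \frac12-\frac\gamma4\\[2pt]
\xi_j=0 & \frac12-\frac\gamma4 & \text{at least }\frac12
\end{array}
\]
The expectation of the first column is $\kappa_j$, and in each row the second entry exceeds the first by at least $\gamma/4$. This proves \eqref{eq:bet} and the last assertion.
\end{proof}

The probability that $x_j$ is idle is $p_j=\frac12(1-(2+\eta)\delta)^{j-1}$. For $j\le T$ it is at least $\frac12(1-3\delta T)=\frac14$. Define
\[
\Phi_0=\delta\sum_{j\ge1}p_j\kappa_j=\frac{4-3\gamma}{16(2+\eta)}+\frac{\delta\gamma}{16}.
\]

\begin{lemma}\label{lem:phi}
$\displaystyle \frac{\delta\eta}4\,(1-\val(G))\ \le\ \inf_\pi\Phi(\pi)-\Phi_0\ \le\ \frac{\delta\eta}2\,(1-\val(G))$.
\end{lemma}

\begin{proof}
For the upper bound, always play $\sigma_j=\sigma^\circ_j$ and $c_j=\xi_j$, and at the head's position choose $e_j$ as an optimal prover would. No audit fails, and the bets contribute exactly $\Phi_0$. The head's position in a row is determined by the earlier rows and is never position $1$. Under $\Pz$ the recited run is therefore a true run of $G$ with fair coins. It contains $\qrej$ once with probability $1-\val(G)$, and otherwise not at all. A verdict at step $j$ has probability $\delta\eta p_j\le\delta\eta/2$, so \eqref{eq:verdict} gives the bound.

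For the lower bound, fix $\pi$. Let $\ME$ be the event that for some $j\le T$, either $\sigma_j\ne\sigma_j^\circ$, or $c_j\ne\xi_j$, or $\sigma_j$ contains $\qrej$. For $j\le T$, the audit of position $j$ has probability $1/(2\ell+2)$ or $\delta p_{j-\ell-1}$, and both are at least $\delta/4$. The bet at step $j$ has probability at least $\delta/4$, and the verdict at least $\delta\eta/4$. Since $\eta\le\min\{\lambda^{\ell+1},\gamma/4\}$, Lemma~\ref{lem:tests} and a union bound give
\[
\Phi(\pi)-\Phi_0\ge\frac{\delta\eta}4\sum_{j\le T}\Big(\Pz[\sigma_j\ne\sigma^\circ_j]+\Pz[c_j\ne\xi_j]+\Pz[\sigma_j\text{ contains }\qrej]\Big)\ge\frac{\delta\eta}4\,\Pz[\ME].
\]

It remains to show that $\Pz[\ME]\ge1-\val(G)$. Define a randomized prover for $G$ that runs $\pi$ on observations of its own making. After $r<\tau$ moves it knows the true position of the head, and it generates row $r$ as follows. At the head's position $j$ it waits for the next coin $c$ of the game, draws $o_j$ from $\nu$ conditioned on $\xi_j=c$, and answers with the bit $e_j$ that $\pi$ plays. It draws all other observations, including those of row $\tau$, from $\nu$.

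By Lemma~\ref{lem:idle}(2), each observation has law $\nu$ given the earlier ones. So the simulated history has law $\Pz$. Outside $\ME$, induction shows that row $r$ is the true configuration after $r$ moves for every $r\le\tau$, and none of these rows contains $\qrej$. The prover therefore wins with probability at least $1-\Pz[\ME]$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sim}}]
Extend any policy for horizon $H$ arbitrarily to all steps. Let $\theta$ be the first step at which the state is $\pass$ or $\fail$. The expected number of idle steps is at most $1/(2\delta)=3T$, so
\begin{equation}\label{eq:theta}
\E\theta\le3T+\ell+2\le4T .
\end{equation}
Since $0\le\Phi(\pi)-\Pr[x_h=\fail]\le\Pr[\theta>h]$, the sum $\sum_{h=2}^H\Pr[x_h=\fail]$ lies between $(H-1)\Phi(\pi)-4T$ and $(H-1)\Phi(\pi)$. Also
\[
\E R(o_h)=1-\frac{1-\gamma}S-\gamma\Pr[x_h=\fail].
\]
Put $v_0=(H-1)\big(1-\frac{1-\gamma}S-\gamma\Phi_0\big)$ and $W=(H-1)\gamma\delta\eta\ge80T$. By Lemma~\ref{lem:phi},
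\[
v_0-\frac W2(1-\val(G))\ \le\ V^*\ \le\ v_0-\frac W4(1-\val(G))+4T .
\]
Let $v=v_0-W/10$. If $\val(G)\ge0.9$, then $V^*\ge v+W/20\ge v+4$. If $\val(G)\le0.1$, then $V^*\le v-W/8+4T\le v-4$. The bounds on size and running time follow from \eqref{eq:params} and the construction.
\end{proof}

\begin{corollary}\label{cor:sim}
Fix a verifier that uses time $t$ and space $s$ on inputs of length $n$, and let $\beta=\gamma/(1-\gamma)$. For any integer $w\ge1$, its problem reduces to distinguishing $V^*\ge v+4$ from $V^*\le v-4$ in a time-homogeneous POMDP with the $\gamma$-noisy sensor and
\[
S,A\le2^{O(w)}\poly(n,s),\qquad H\le\poly(t,s,1/\gamma)\cdot e^{2\beta(s/w+4)} .
\]
With $H$ in binary, the reduction takes time polynomial in $2^w,n,s,\log t$ and the length of $\gamma$.
\end{corollary}

\begin{proof}
Pack $w$ work bits into each cell. Keep the verifier's state, the position of the input head and the offset within the current cell in the control. Send acceptance to $\qhalt$ and rejection to $\qrej$. This gives a tape game with $|\Gamma|=2^w$, $|\MQ|=O(nw)$, $\ell=\lceil s/w\rceil+2$ and $\tau=t+O(1)$, whose value is the optimal acceptance probability. Apply Theorem~\ref{thm:sim}, noting that $1/\lambda=1+2\beta\le e^{2\beta}$.
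\end{proof}

\section{Completeness}\label{sec:complete}

The first lemma uses the belief representation of Dobson, Jog and Shiu \cite{DJS26}. We include a proof because we need a succinct MDP, and not just a bound on running time.

\begin{lemma}\label{lem:mdp}
Given $\rho\ge1/n$ and a $\rho$-decodable POMDP of length at most $n$, one can construct in polynomial time a succinct MDP of width $O(\rho^{-1}\log^2 n)$ and horizon at most $H$ whose optimal value is within $1/(2n)$ of $V^*$.
\end{lemma}

\begin{proof}
Find the channels $D_h$ by linear programming. Append to each observation $o_h$ a guess $\hat x_h\sim D_h(\cdot|o_h)$. The agent could have drawn this guess itself, so the value is unchanged. Add to the hidden state its \emph{age}, which is $0$ at step $1$, is reset to $0$ when $\hat x_h=x_h$, and otherwise increases by one. End the episode if the age reaches $L=\lceil\rho^{-1}\ln(8nH^2)\rceil$. Each guess is right with conditional probability at least $\rho$. So under every policy, ending the episode changes the value by at most $H^2(1-\rho)^L\le1/(8n)$.

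At step $h$, for $0\le j<\min\{L,h\}$, define a distribution $\phi_j$ as follows. Start from the point mass at $\hat x_{h-j}$, or from $b_1$ if $h-j=1$. For each of the next $j$ steps, apply the transition matrix of the action played, multiply by the likelihoods of the observation received, and set the coordinate of the guess to zero. Finally, normalize. Consider beliefs on pairs (state, age) of the form
\[
(x,j)\mapsto u_j\phi_j(x),
\]
where $u$ is a probability vector with $u_j=0$ whenever $\phi_j$ is undefined. The initial belief has this form. The Bayes update preserves the form for every $u$, since mass of age $j$ either moves to age $j+1$ in proportion to the new $\phi_{j+1}$, or moves to the single point $(\hat x_{h+1},0)$.

Define an MDP whose state consists of $h$, the last $L$ actions, observations and guesses, and $u$, with an additional terminal state. It follows the Bayes update and then rounds each $u_j$ up or down to a multiple of $1/(8nH^2L)$, preserving the sum and the zero entries. Rounding moves the belief by at most $1/(8nH^2)$ in $\ell_1$. The optimal value at a belief is a maximum of linear functions with coefficients in $[0,H]$, and is thus $H$-Lipschitz. By backward induction, rounding changes the optimal value by at most $1/(8n)$.

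A state has $O(L\log n)=O(\rho^{-1}\log^2 n)$ bits. Under each action it has at most $OS+1$ successors, and these and their probabilities can be computed exactly in polynomial time. Replace each reward by a random bit with the same mean. A seed of $O(\log n)$ bits then samples the successor and the reward to within total variation distance $1/(8nH^2)$. This changes the value by at most another $1/(8n)$.
\end{proof}

\begin{lemma}\label{lem:verify}
Let $s(n)\ge\log^2 n$ be polynomially bounded and computable in logarithmic space. Suppose that a polynomial-time algorithm maps each length-$n$ instance of a promise problem to a threshold $v$ and a succinct MDP of width $O(s(n))$ and horizon at most $n$. Suppose that the MDP has value at least $v+1/(2n)$ on yes-instances and at most $v-1/(2n)$ on no-instances. Then the problem is in $\AMTS(\poly,s)$.
\end{lemma}

\begin{proof}
Pad the width to a fixed multiple of $s(n)$. The verifier simulates $Cn^4$ episodes, for a large constant $C$, and keeps only the current state and some counters. At each step the prover sends an action, the verifier tosses a seed, and the prover states the next state and the reward. All of this fits in space $O(s(n))$.

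The correctness of the prover's statement is a polynomial-time predicate of the input and the stored strings. The verifier checks it with the protocol of Theorem~\ref{thm:fl}, treating those strings as part of that protocol's input. This takes $O(\log^2 n)$ further space, and $O(\log n)$ repetitions bring the error below $n^{-6}$. The verifier obtains the horizon in the same way, refusing values above $n$. It rejects if any check fails. At the end it accepts if the prover shows, again in this way, that the average reward per episode is at least $v$.

On a yes-instance, a truthful prover who plays optimally is accepted with probability at least $0.9$, by Hoeffding's inequality and a union bound over the $O(n^5)$ checks. On a no-instance, the first false statement of any prover survives with probability at most $n^{-6}$, so it suffices to consider truthful provers. For these, the reward of each episode lies in $[0,n]$ and has conditional expectation at most $v-1/(2n)$. By Azuma's inequality, the total acceptance probability is at most $0.1$ for large $C$ and $n$.
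\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Membership for (d) follows from Lemma~\ref{lem:verify}. The POMDPs in (a), (b) and (c) are $\rho$-decodable for a constant $\rho$, by Theorem~\ref{thm:djs} in case (b). Their membership follows from Lemmas~\ref{lem:mdp} and~\ref{lem:verify}.

For hardness, apply Corollary~\ref{cor:sim} with $t=\poly(n)$, $s=O(\log^2 n)$ and $w=\lceil\log n\rceil$. Then $S$, $A$ and $H$ are polynomial in $n$. So (a) is hard, and so are (b) and (c), which contain it. For (d), compose this reduction with Lemma~\ref{lem:mdp}, and pad the result to a polynomial length $n'$ for which the width is at most $\log^2 n'$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:scale}}]
Membership follows from Lemmas~\ref{lem:mdp} and~\ref{lem:verify} with $\rho=1/g(n)$. For hardness, apply Corollary~\ref{cor:sim} with $\gamma=1/g(n)$, $s=O(g(n)\log^2 n)$ and $w=\lceil\log n\rceil$. Since $\beta\le2/g(n)$, we have $\beta s/w=O(\log n)$, so the instance again has polynomial length $n'$. Pad it so that $n'\ge n$. Then $\gamma\ge1/g(n')$.
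\end{proof}

\section{Lower bounds}\label{sec:lb}

\subsection{The size of near-optimal policies}

The last step of the next proof, in which Merlin sends a policy and Arthur simulates it, follows \cite[Theorem C.3]{GMR22}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:policies}}]
By Lemma~\ref{lem:qbf}, quantified 3CNF formulas on $m$ variables have a verifier with time $\poly(m)$ and space $O(m)$. Apply Corollary~\ref{cor:sim} with $w=\lceil\sqrt{\beta m}\rceil$, where $\beta=\gamma/(1-\gamma)$. There is an absolute constant $C$ such that, once $m$ is large in terms of $\gamma$, the resulting POMDP satisfies
\[
\sqrt{\beta m}\le\log K\le C\sqrt{\beta m}.
\]
It can be written down in time $2^{O(\sqrt m)}$. If planning were in promise-$\mathsf{MA}$, the formulas would thus have Merlin--Arthur proofs of time $2^{O(\sqrt m)}$, contrary to Hypothesis~\ref{hyp}.

Let $c=\alpha/(3C^2)$. Suppose that for all large $K$, these POMDPs have $1$-suboptimal policies of circuit size at most
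\[
K^{c\log(K)/\beta}\le2^{cC^2m}=2^{\alpha m/3}.
\]
Merlin sends a circuit of this size. Arthur reads invalid outputs as a fixed action, so that every circuit defines a policy. He simulates $O(H^2)$ episodes, which estimates the value of that policy to within $1$ with probability $0.9$, and he accepts if the estimate is at least $v$. If the formula is true, some such circuit has value at least $v+3$. If it is false, every circuit has value at most $v-4$. Even with a quadratic overhead for evaluating circuits, Arthur's time is $2^{2\alpha m/3+O(\sqrt m)}$. This contradicts Hypothesis~\ref{hyp}.
\end{proof}

The same reduction gives the time lower bound $K^{\Omega(\log(K)/\gamma)}$ for fixed $\gamma\le1/2$ whenever quantified formulas need time $2^{\Omega(m)}$. This assumption is implied by ETH.

\subsection{Horizons in binary}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exp}}]
By Theorem~\ref{thm:fl}, a language in $\mathsf{EXP}$ has a verifier with $s$ and $\log t$ polynomial in $n$. Corollary~\ref{cor:sim} with $w=1$ is then a polynomial-time reduction. For membership, write the horizon in unary, which gives length $2^{O(n)}$. Lemma~\ref{lem:mdp} yields an MDP of width $O(n^2)$, and dynamic programming solves it in time $2^{O(n^2)}$. The last assertion follows from the time hierarchy theorem.
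\end{proof}

\begin{proposition}\label{prop:erasure}
For fixed $\gamma$, planning in time-homogeneous POMDPs with the $\gamma$-erasure sensor and the horizon in binary is in $\mathsf{PSPACE}$.
\end{proposition}

\begin{proof}
Let $v_h(x)$ be the optimal future reward when $x$ is revealed at step $h$. Until the next revelation, a deterministic policy follows a fixed sequence of actions. So $v_h(x)$ is the maximum, over such sequences, of the expected reward up to the next revelation plus the expected value of $v$ there. The same formula, started from $b_1$, gives $V^*$.

Ignoring what happens after $L$ consecutive erasures changes this expression by at most $H(1-\gamma)^L$. The recursion is non-expansive in the supremum norm, so the total error is at most $H^2(1-\gamma)^L$. This is below $1/(4n)$ for some $L=O(\log(nH))$. Backward induction now needs only the last $L$ vectors $v_h$, each to $O(\log(nH))$ bits of precision, and an enumeration of $\MA^L$. This takes polynomial space.
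\end{proof}

\subsection{A constant gap}

The gap in Theorem~\ref{thm:sim} is small relative to $H$. For general observable sensors it can be amplified.

\begin{proposition}\label{prop:gap}
Fix $\gamma\in(0,1)$. For $\gamma$-observable POMDPs whose only reward is a bit at the last step, it is $\AMTS(\poly,\log^2 n)$-hard to distinguish $V^*\ge0.99$ from $V^*\le0.01$.
\end{proposition}

\begin{proof}
Choose a rational $\gamma'<1$ with $\gamma'/(2-\gamma')\ge\gamma$, and take the instance $M_G$ from the proof of Theorem~\ref{thm:main}, with the $\gamma'$-noisy sensor. By \eqref{eq:theta} and Markov's inequality,
\[
0\le\Phi(\pi)-\Pr[x_H=\fail]\le4T/H\le0.05\,\delta\eta .
\]
By Lemma~\ref{lem:phi}, the least possible value of $\Pr[x_H=\fail]$ is thus at most $\Phi_0+0.05\,\delta\eta$ on yes-instances and at least $\Phi_0+0.175\,\delta\eta$ on no-instances.

Run $O((\delta\eta)^{-2})=\poly(n)$ episodes of $M_G$ in succession. Add to the state a counter of failed episodes, which the sensor reports exactly alongside the noisy reading. Pay $1$ at the end if the fraction of failures is at most $\Phi_0+0.1\,\delta\eta$. The counter is constant during each episode, so the bounds above hold conditionally on the earlier episodes. Azuma's inequality gives the stated gap.

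To check observability, let $z\in\mathbb R^{\MS}$ have coordinate sum $\zeta$. The $\gamma'$-noisy sensor satisfies
\[
\|\BO^\top z\|_1\ge|\zeta|\qquad\text{and}\qquad\|\BO^\top z\|_1\ge\gamma'\|z\|_1-(1-\gamma')|\zeta| .
\]
Hence $(2-\gamma')\|\BO^\top z\|_1\ge\gamma'\|z\|_1$. Summing over the values of the counter shows that the combined sensor is $\gamma$-observable.
\end{proof}

\appendix

\section{A linear-space verifier for quantified formulas}

The protocol of Shamir and Shen \cite{Sha92,She92} stores one field element per variable, which would cost a factor $\log\log K$ in the exponent of Theorem~\ref{thm:policies}. We avoid this by the standard device of grouping variables over a larger alphabet, as in \cite{BFLS91}.

\begin{lemma}\label{lem:qbf}
The truth of quantified 3CNF formulas with $m$ variables and no repeated clauses has a verifier with time $\poly(m)$ and space $O(m)$.
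\end{lemma}

\begin{proof}
We may assume that $m$ is large. Append $O(\log m)$ innermost universal variables that encode an index $J$. Replace the 3CNF by the predicate ``$J$ is not the index of a violated clause''. This preserves the truth value. Split the variables, in quantifier order and adding dummies if necessary, into $k=O(m/\log m)$ blocks of $b=\lfloor\frac14\log m\rfloor$ bits. Fix a prime $p\in[m^3,2m^3]$, and identify the assignments to a block with $B=\{0,\dots,2^b-1\}\subset\mathbb F_p$.

For each clause, the points of $B^k$ at which $J$ names that clause and the clause is violated form a product set. Its indicator is a product of univariate polynomials of degree less than $|B|$, one for each block. These sets are disjoint. So one minus the sum of the products is a polynomial $f_0$ that has individual degrees less than $|B|$ and agrees with the predicate on $B^k$. By Lagrange interpolation, $f_0$ can be evaluated anywhere in $\mathbb F_p^k$ in time $\poly(m)$ and space $O(m)$.

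We use two operators on a polynomial $f(u_1,\dots,u_i)$.
\begin{itemize}
\item \emph{Elimination} of $u_i$ applies the AND/OR tree given by the quantifiers of block $i$ to the values $f(u_{1:i-1},y)$ for $y\in B$. Here AND is $zz'$ and OR is $z+z'-zz'$. The tree has total degree at most $|B|$.
\item \emph{Reduction} of $u_j$ replaces $f$ by the polynomial of degree less than $|B|$ in $u_j$ that agrees with $f$ whenever $u_j\in B$. It does not increase the other degrees.
\end{itemize}
For $i=k,\dots,1$, eliminate $u_i$ and then reduce $u_1,\dots,u_{i-1}$. This gives a chain $f_0,f_1,\dots,f_d$ with $d\le k^2$. All individual degrees are at most $|B|^2\le\sqrt m$, and the constant $f_d$ is the truth value of the formula. Each value $f_r(u)$ is determined by the values of $f_{r-1}$ as one coordinate ranges over $B$ and the others are held at $u$.

The verifier starts from the claim $f_d=1$ and works backwards. Given a claim $f_r(u)=y$, the prover sends a univariate polynomial $q$ of degree at most $\sqrt m$, said to be the restriction of $f_{r-1}$ to the relevant coordinate. The verifier stores $q$ and checks that its values on $B$ produce $y$. It then draws $z$ uniformly from $\{0,\dots,2^{\lfloor\log p\rfloor}-1\}$, sets that coordinate to $z$, and continues with the claim that $f_{r-1}$ has value $q(z)$ at the new point. It checks the final claim about $f_0$ directly.

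A truthful prover is always accepted on a true formula. If a claim is false and the check passes, then $q$ differs from the true restriction, so the next claim is false except with probability $2\sqrt m/p$. The total error is at most $2k^2\sqrt m/p=o(1)$. The verifier stores $O(k+\sqrt m)$ field elements, which is $O(m)$ bits.
\end{proof}

\end{document}
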